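# Messages as Covariance Readouts: The Trade-off Between Bits, Rounds and Samples in Distributed Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties hold different $d$-dimensional views of the same Gaussian samples and want the direction along which the views are correlated. We ask how many bits, messages and samples this takes. For the rank-one model with canonical correlation $\rho\le1/2$, we determine the trade-off at every target accuracy below a fixed constant, up to absolute constant factors in the bits and samples. Two consequences follow at fixed accuracy. (i) With unlimited samples and $r\le\log d$ messages, the cost is $\Theta(r\,d^{1+1/r}/\rho^2)$ bits. With unlimited interaction it is $\Theta(d\log d/\rho^2)$. (ii) At the statistically optimal sample size, $d^2e^{-O(r)}/\rho^2$ bits are necessary. As a by-product, computing a top eigenvector in $p$ passes over a stream needs $d^2e^{-O(p)}$ bits of memory, even with a constant spectral gap. The optimal protocol stacks attention-like heads whose keys belong to one party and whose values belong to the other. The lower bound shows that an arbitrary $k$-bit message is no more informative, up to a constant, than covariance readouts of total strength $k$.

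## 1 Introduction

When the features of a dataset are split between two parties, a correlation across the split is invisible to each of them, however many samples they hold. Canonical correlation analysis (CCA) is the basic learning problem of this kind. Two resources govern its cost: the number of bits exchanged and the number of turns taken.

Earlier results on Gaussian data give turns a small role. A single message is minimax optimal for a scalar correlation (Hadar et al., 2019). Estimating a whole $d\times d$ cross-covariance costs about $d^2$ bits with or without interaction (Rahmani et al., 2025). CCA asks only for a direction, and iterative algorithms find directions with far fewer bits and many more turns. These results leave open whether the turns are necessary and how few bits suffice. The difficulty is that a message may be any function of an unlimited dataset, so lower bounds for matrix–vector algorithms do not apply.

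We answer both questions using the covariance-readout principle of Xu and Fang (2026). They show that a softmax head with keys in one slot of an elliptical token and values in another multiplies its query by the cross-covariance of the slots. They then stack heads to obtain an iterative solver.

The weights of such a head depend on the key slot alone. One party can therefore compute and transmit them, and the other can apply them to its values. A layer becomes a message, and depth becomes interaction. Our main work is to prove that no protocol improves on this construction by more than constant factors.

The paper makes three contributions.

1. We attach to each message of an arbitrary protocol a positive semidefinite *query matrix*, whose trace is at most the message length. These matrices control what either party learns (Section 3).
2. We prove matching upper and lower bounds on bits, messages and samples for rank-one CCA (Theorem 3.1). In particular, for each fixed $r$, one more message saves a polynomial factor in $d$.
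3. We deduce that the logarithmic number of passes used by the power method is necessary for any streaming eigenvector algorithm with memory $d^{2-\Omega(1)}$ (Corollary 5.4).

## 2 Related work

**Estimation with split features.** The problem goes back to Zhang and Berger (1988). In the protocol of Hadar and Shayevitz (2019), Alice names her largest sample and Bob reads the corresponding one of his, which is a hard-attention readout. Hadar et al. (2019) prove the scalar interactive lower bound, and we use their main inequality. Sahasranand and Tyagi (2021) test the correlation between a vector and a scalar.

Rahmani et al. (2025) give nearly tight bounds for entire covariance matrices, and Tan and Han (2026) treat sparse ones. Estimating the whole matrix solves our problem, to squared sine error $\varepsilon$, with $\widetilde O(d^2/(\rho^2\varepsilon))$ bits. The accompanying lower bounds concern the whole matrix and do not cover a single direction.

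**The value of interaction.** Interaction helps in nonparametric estimation (Liu, 2023) and in covariance estimation with unbalanced dimensions (Rahmani et al., 2025). Hierarchies separating successive numbers of rounds are known for pointer chasing (Nisan and Wigderson, 1993). To our knowledge, none was known for a parametric Gaussian estimation problem with split features.

**Eigenvector computation.** Our protocol is a form of the noisy power method (Hardt and Price, 2014). Simchowitz et al. (2018) prove logarithmic lower bounds for matrix–vector queries by tracking how information and overlap reinforce each other. Rajaraman et al. (2024) use a related recursion for ridge bandits. We borrow that strategy, and the new step is to make it apply to unrestricted messages. Price and Xun (2024) prove a quadratic memory lower bound for streaming PCA in one pass.

## 3 Theoretical Framework

### 3.1 Split data and the main trade-off

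**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Logarithms are natural. The symbol $\lesssim$ hides absolute constants. The sine of the angle between two lines, $\sin(w,w')$, satisfies the triangle inequality.

**Data.** Alice holds $X\in\mathbb R^{n\times d}$ and Bob holds $Y\in\mathbb R^{n\times d}$. The paired rows are i.i.d. with law
$$
\mathcal N_C:=\mathcal N\!\left(0,\begin{pmatrix}I&C\\C^\top&I\end{pmatrix}\right),\qquad C=\rho\,uv^\top .
$$
The correlation $\rho$ is known and the unit vectors $u,v$ are unknown.

**Protocols.** An $(n,r,k)$-protocol consists of at most $r$ alternating messages, of prescribed lengths $k_1,\dots,k_r$ bits, with $\sum_jk_j\le k$. Either party may start. Public and private randomness are allowed, and computation is unrestricted. The protocol *succeeds* if, for all $u,v$, Bob outputs a unit vector $\hat v$ with
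$$
\mathbb P\big(\sin^2(\hat v,v)\le\varepsilon\big)\ge 2/3 .
$$

Normalize the resources by $\nu=\rho^2n/d$, $\kappa=\rho^2k/d$ and $\kappa_j=\rho^2k_j/d$. Put $\bar r=\min\{r,\lceil\log d\rceil\}$ and
$$
\Phi_r(\nu):=\frac1\varepsilon+\bar r\Big(\frac d\varepsilon\Big)^{1/\bar r}+\frac{d}{\varepsilon\,\nu^{\,r-1}} .
$$

**Theorem 3.1 (Bits, messages and samples).** *There are absolute constants $K,d_0$ such that the following holds for all $d\ge d_0$, $0<\rho\le1/2$, $0<\varepsilon\le1/100$ and $n,r\ge1$.*

*(a) If an $(n,r,k)$-protocol succeeds, then $\nu\ge1/(K\varepsilon)$ and $\kappa\ge\Phi_r(K\nu)/K$.*

*(b) If $\nu\ge K/\varepsilon$ and $\kappa\ge K\,\Phi_r(\nu/K)$, then some $(n,r,k)$-protocol succeeds.*

At fixed $\varepsilon$, and with $\nu\ge K/\varepsilon$, this gives the following costs.

| Samples | Messages | Optimal number of bits |
|---|---|---|
| unlimited | $r\le\log d$ | $\Theta(r\,d^{1+1/r}/\rho^2)$ |
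| any | unlimited | $\Theta(d\log d/\rho^2)$ |
| $\Theta(d/\rho^2)$ | any fixed $r$ | $\Theta_r(d^2/\rho^2)$ |

Part (b) is proved in Section 4 and part (a) in Section 5.

### 3.2 A readout as a message

For Gaussian tokens, the direction of the readout in Xu and Fang's Corollary 4.1 does not depend on the exponential form of the weights. This is the classical observation of Bussgang (1952), and it lets us use one bit per weight.

**Lemma 3.2 (One-bit readout).** *Let $(x_i,y_i)_{i\le \ell}$ be i.i.d. from $\mathcal N_C$, for any $\|C\|\le1$, and let $|q|\le1$. Alice forms the keys $t_i=q^\top x_i+\sqrt{1-|q|^2}\,\zeta_i$, with independent standard normal $\zeta_i$, and sends their signs. Then Bob can compute*
$$
\frac1\ell\sum_{i}\operatorname{sign}(t_i)\,y_i=\gamma\,C^\top q+\frac{G}{\sqrt \ell},
$$
*where $G$ is centered Gaussian with covariance $\preceq I$, and $\gamma\in[\frac12,1]$ except with probability $2e^{-\ell/50}$.*

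*Proof.* Write $y_i=t_iC^\top q+e_i$, where $e_i\sim\mathcal N(0,I-C^\top qq^\top C)$ is independent of $t_i\sim\mathcal N(0,1)$. This gives the identity with $\gamma=\ell^{-1}\sum_i|t_i|$. That variable has mean $\sqrt{2/\pi}$ and is $\ell^{-1/2}$-Lipschitz in $(t_i)$. Apply Gaussian concentration with deviation $1/5$. ∎

### 3.3 An arbitrary message as a readout

Fix a protocol without public randomness, and let $\Pi_j$ be its first $j$ messages. In this subsection the cross-covariance is $uc^\top$, with $|u|=1$ and $|c|\le1/2$, and we write $\theta=(u,c)$.

**Private noise.** Realize the data as
$$
X=X'+\tfrac12N^A,\qquad Y=Y'+\tfrac12N^B .
$$
Here $N^A,N^B$ are standard Gaussian matrices, independent of each other and of $(X',Y')$. The rows of $X'$ and $Y'$ have covariance $\frac34I$ and cross-covariance $uc^\top$. We call $(X',\Pi_j)$ and $(Y',\Pi_j)$ the two *views* at time $j$.

Multiplying each party's message probabilities gives
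$$
\mathbb P(\Pi_j=\pi\mid X,Y)=f^A_\pi(X)f^B_\pi(Y),\qquad 0\le f^A_\pi,f^B_\pi\le1 .
$$
Let $\bar f^A_\pi(x')=\mathbb Ef^A_\pi(x'+N^A/2)$, and define $\bar f^B_\pi$ likewise. Given $(X',Y',\Pi_j)$, the two noises are independent. The density of $N^A$ relative to the standard Gaussian is
$$
F_j(z)=f^A_{\Pi_j}(X'+z/2)\big/\bar f^A_{\Pi_j}(X'). \tag{1}
$$
This depends on Alice's view but not on $\theta$, and the same is true on Bob's side. Hence a party's next message, or its output, is a $\theta$-free randomized function of its view.

**Barycenters.** Define the $n\times d$ matrices
$$
M^A_j=\mathbb E[N^A\mid X',\Pi_j],\qquad M^B_j=\mathbb E[N^B\mid Y',\Pi_j].
$$
By (1), they are martingales under every $\theta$, and each changes only when its owner speaks. Differentiating the Gaussian convolution gives
$$
\nabla\log\bar f^A_{\Pi_j}(X')=2M^A_j,\qquad \nabla\log\bar f^B_{\Pi_j}(Y')=2M^B_j. \tag{2}
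$$
In the language of attention, $X'+M_j^A/2$ is the softmax barycenter of the measure $f^A_{\Pi_j}(x)e^{-2\|x\|_F^2}dx$ at the query $4X'$.

**Lemma 3.3 (Query matrices).** *For each $j$ there is a $d\times d$ matrix $A_j\succeq0$, a $\theta$-free function of the speaker's view at time $j-1$, with $\operatorname{tr}A_j\le k_j$. For all $\theta$ and $w\in\mathbb R^d$,*
$$
\mathbb E_\theta|M_j^Aw|^2\le2\sum_{\substack{i\le j\\ \text{Alice sends } i}}\mathbb E_\theta\,w^\top A_iw .
$$
*The same holds for Bob.*

**Lemma 3.4 (Barycenters control information).** *Let $b$ be a unit vector and $c^\circ=c-\langle c,b\rangle b$. For either view $V$ at time $j$,*
$$
D\big(P^{u,c}_V\,\|\,P^{u,c^\circ}_V\big)\le8\langle c,b\rangle^2\;\mathbb E_{u,c}\big(|M_j^Au|^2+|M^B_jb|^2\big).
$$

The proofs are in Appendices A.1 and A.2. To see what the lemmas say together, take $c=\rho v$ and $b=v$. A message from Alice contributes $16\rho^2\,\mathbb E\,u^\top A_ju$ to the bound on the divergence from uncorrelated data. The readout of Lemma 3.2 has squared signal-to-noise ratio of order $\rho^2u^\top(\ell qq^\top)u$. So the eigenvectors of $A_j$ play the role of queries, and its eigenvalues play the role of the bits spent on them.

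## 4 Interaction as a stack of readouts

### 4.1 Each message is one step of power iteration

Suppose for now that fresh tokens from $\mathcal N_C$ are always available. Let $\sigma_1\ge\sigma_2$ be the top singular values of $C$, and let $0<\sigma\le\sigma_1$ be known. Choose a width $m\le d$ and gains $g_1,\dots,g_r\ge2$. Put $L=10^4$ and $\ell_j=\lceil L^2g_j^2d/\sigma^2\rceil$.

**Stack construction.** Choose the first speaker so that Bob receives the last message. That speaker draws a standard Gaussian $d\times m$ matrix $Z_0$.

At step $j$, the speaker uses the columns of $Q_{j-1}=Z_{j-1}/\|Z_{j-1}\|$ as queries in Lemma 3.2, with $\ell_j$ fresh tokens for each. The listener collects the $m$ readouts as the columns of $Z_j$. Bob outputs a top left singular vector $\hat v$ of $Z_r$. The total cost is $m\sum_j\ell_j$ bits.

**Proposition 4.1 (Stacked readouts).** *Suppose $d\ge d_0$, $r\le d$, and $\sigma_2\le\sigma/(Lg_j)$ for all $j$. Let $v_1$ be the top right singular vector of $C$. With probability at least $0.9$,*
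$$
\sin(\hat v,v_1)\le\frac12\max\Big\{\frac1{g_r},\ \frac{\sqrt{d/m}}{g_1\cdots g_r}\Big\}.
$$

The proof is in Appendix A.3.

### 4.2 Unlimited tokens from a finite sample

Let $\tilde X=X(X^\top X)^{-1/2}$, $\tilde Y=Y(Y^\top Y)^{-1/2}$ and $\tilde C=\tilde X^\top\tilde Y$. For a public vector $\omega\sim\mathcal N(0,I_n)$, the pair $(\tilde X^\top\omega,\tilde Y^\top\omega)$ has law exactly $\mathcal N_{\tilde C}$ given the data. The parties can therefore generate any number of such tokens without communicating.

With probability at least $1-2e^{-d}$, the sample covariance of $n\ge d$ paired rows is within $O(\sqrt{d/n})$ of its mean in operator norm (Vershynin, 2018, Theorem 4.6.1). On this event, for an absolute $K_0$ and all $n\ge K_0d$,
$$
\|\tilde C-\rho uv^\top\|\le\Delta:=K_0\sqrt{d/n}.
$$
Let $(\tilde u,\tilde v)$ be the top singular pair of $\tilde C$. Weyl's inequality and the identity $\tilde v=\tilde C^\top\tilde u/\sigma_1$ give
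$$
\sigma_1\ge\rho-\Delta,\qquad\sigma_2\le\Delta,\qquad\sin(\tilde v,v)\le\Delta/\sigma_1. \tag{3}
$$

*Proof of Theorem 3.1(b).* Set $\sigma=\rho/2$ and $\mu=\nu/(2K_0L)^2$, so that $\Delta=\sigma/(L\sqrt\mu)$. For $K$ large we have $\mu\ge4/\varepsilon$. By (3), $\sin(\tilde v,v)\le\sqrt\varepsilon/2$, and Proposition 4.1 applies to $\tilde C$ for any gains with $4\le g_j^2\le\mu$.

We use $\bar r$ messages. It suffices to arrange $g_{\bar r}^2\ge1/\varepsilon$ and $m\prod_jg_j^2\ge d/\varepsilon$. Let $h=(d/\varepsilon)^{1/\bar r}$.

*Case $h\le\mu$.* Take $m=1$, $g_j^2=\max\{h,4\}$ for $j<\bar r$, and $g_{\bar r}^2=\max\{h,1/\varepsilon\}$. The normalized cost is $\lesssim\bar rh+1/\varepsilon$.

*Case $h>\mu$.* Here $\bar r=r$, because $\bar r=\lceil\log d\rceil$ would give $h\le e/\varepsilon\le\mu$. Take all $g_j^2=\mu$ and $m=\lceil(d/\varepsilon)\mu^{-r}\rceil$. Since $h>\mu$, we have $m\le2(d/\varepsilon)\mu^{-r}\le d$. The normalized cost is
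$$
\lesssim rm\mu\le2(d/\varepsilon)(\mu/2)^{1-r}.
$$

In both cases the cost is at most $K\Phi_r(\nu/K)$ for $K$ large. The success probability is at least $0.9-2e^{-d}$. ∎

## 5 Limits of interaction and multi-pass memory

### 5.1 Growth of information across messages

**The prior.** Fix $\delta\in(0,1]$ and $d'=\lfloor d/2\rfloor$. Give all coordinates of $u$ and $v$ independent uniform signs. Their magnitudes are $u_i^2=1/d$ for all $i$, and $v_i^2=\delta/d$ for $i\le d'$. The remaining $v_i^2$ are equal and chosen so that $|v|=1$. Every squared coordinate is at most $2/d$. From now on, $c=\rho v$ and expectations include the prior.

**Lemma 5.1 (Alignment costs information).** *Let $w\in\{u,v\}$. Let $B$ be a function of a random variable $V$, with $0\preceq B\preceq\beta I$ for a constant $\beta>0$. Then*
$$
\mathbb E\,w^\top Bw\le\frac{4\,\mathbb E\operatorname{tr}B+8\beta\,I(\theta;V)}{d}.
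$$

*Proof.* Let $\lambda=d/(8\beta)$ and $G\sim\mathcal N(0,I_d)$. For fixed $B$, we linearize the square as in Hsu et al. (2012) and use $\cosh t\le e^{t^2/2}$:
$$
\mathbb E_we^{\lambda w^\top Bw}=\mathbb E_G\mathbb E_we^{\sqrt{2\lambda}\,G^\top B^{1/2}w}\le\det\Big(I-\frac{4\lambda}dB\Big)^{-1/2}\le e^{4\lambda\operatorname{tr}B/d}.
$$
The last step uses $-\log(1-t)\le2t$ on $[0,\frac12]$. Now apply the Donsker–Varadhan inequality to $\lambda(w^\top Bw-4\operatorname{tr}B/d)$, comparing the law of $(\theta,V)$ with the product of its marginals. ∎

Define
$$
S_j=\rho^2\,\mathbb E\big(|M_j^Au|^2+|M_j^Bv|^2\big).
$$
Then $S_0=0$, and $S_j$ is nondecreasing by the martingale property. In Lemma 3.4 with $b=v$, the reference law does not depend on $\theta$. Therefore
$$
I(\theta;V)\le8S_j\quad\text{for either view $V$ at time $j$.} \tag{4}
$$
Lemma 3.3 and Jensen's inequality also give
$$
S_j\le2\rho^2\min\{k,n\},\qquad \mathbb E\|M^A_j\|_F^2,\ \mathbb E\|M_j^B\|_F^2\le\min\{2k,nd\}. \tag{5}
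$$

**Theorem 5.2 (Growth per message).** *Let $\nu_+=\max\{\nu,1\}$. Every protocol without public randomness satisfies*
$$
1+16S_r\le\prod_{j=1}^r(1+128\kappa_j)\qquad\text{and}\qquad S_r\le64\,\kappa\,(5000\,\nu_+)^{r-1}.
$$
*Moreover, any unit vector $\hat w$ output by either party has $\mathbb E\langle\hat w,w\rangle^2\le4(1+16S_r)/d$ for $w\in\{u,v\}$.*

*Proof.* *Bits.* Apply Lemma 5.1 to each $A_i$ with $\beta=k_i$. By Lemma 3.3 and (4),
$$
S_j\le2\rho^2\sum_{i\le j}\frac{4k_i+64k_iS_{i-1}}d=8\sum_{i\le j}\kappa_i(1+16S_{i-1}).
$$
Thus $T_j=1+16S_j$ satisfies $T_j\le1+\sum_{i\le j}128\kappa_iT_{i-1}$. Induction gives the first bound.

*Samples.* We may assume $k\ge1$. Let $\bar n=\max\{n,d\}$ and $M=M_j^A$. If Alice has not spoken, then $M=0$. Otherwise $M$ is a function of her view just after her latest message $i\le j$. Her own message adds no information about $\theta$ to her view. So this view has information at most $8S_{i-1}\le8S_{j-1}$.

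We use the Gaussian tail bound $\mathbb P(\|N^A\|>\sqrt n+\sqrt d+t)\le e^{-t^2/2}$. Together with conditional Jensen, it gives
$$
\mathbb E\big[\|M\|^2\mathbf 1\{\|M\|>6\sqrt{\bar n}\}\big]\le4\,\mathbb E\big(\|M\|-3\sqrt{\bar n}\big)_+^2\le4\,\mathbb E\big(\|N^A\|-3\sqrt{\bar n}\big)_+^2\le8e^{-d/2}\le\frac8d .
$$
Apply Lemma 5.1 to $B=M^\top M\,\mathbf 1\{\|M\|\le6\sqrt{\bar n}\}$ with $\beta=36\bar n$. By (5),
$$
\mathbb E|Mu|^2\le\frac{16k+2304\,\bar n\,S_{j-1}}d .
$$
Adding Bob's term yields $S_j\le32\kappa+4608\,\nu_+S_{j-1}$. Summing the geometric series gives the second bound.

*Overlap.* Use Lemma 5.1 with $B=\hat w\hat w^\top$, together with (4) and data processing. ∎

### 5.2 From information to accuracy

Theorem 5.2 already limits weak recovery. The sharp dependence on $\varepsilon$ comes from the next proposition, proved in Appendix A.4.

**Proposition 5.3 (Cost of accuracy).** *Let $\delta=100\varepsilon$ and $c_0=1/40000$. If $\sin^2(\hat v,v)\le\varepsilon$ with probability at least $2/3$ under the prior, then*
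$$
U:=S_r+\frac{3\rho^2}d\,\mathbb E\|M_r^B\|_F^2\ \ge\ \frac{c_0d}\varepsilon .
$$

*Proof of Theorem 3.1(a).* Fix a value of the public randomness for which the success probability under the prior is at least $2/3$. We bound $U$ from above in three ways.

First, (5) gives $U\le5\rho^2\min\{k,n\}$. Hence $\nu\gtrsim1/\varepsilon$ and $\kappa\gtrsim1/\varepsilon$. In particular $\nu_+\lesssim\nu$.

Second, $U\le S_r+6\kappa\le70\kappa(5000\nu_+)^{r-1}$. Hence $\kappa\gtrsim(d/\varepsilon)(K\nu)^{1-r}$ for $K$ large.

Third,
$$
U\le S_r+6\kappa\le\prod_j(1+128\kappa_j)\le(1+128\kappa/r)^r .
$$
Put $\Lambda=c_0d/\varepsilon$, which is at least $\sqrt d$ for $d\ge d_0$. Then $128\kappa\ge r(\Lambda^{1/r}-1)$.

If $r\le\lceil\log d\rceil$, then $\Lambda^{1/r}\ge e^{1/4}$, and so
$$
128\kappa\ge\tfrac15\,r\Lambda^{1/r}\ge\tfrac{c_0}5\,r(d/\varepsilon)^{1/r}.
$$
Otherwise $\bar r=\lceil\log d\rceil$, and $128\kappa\ge\log\Lambda\ge\frac12\log d$. By the arithmetic–geometric mean inequality,
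$$
\bar r(d/\varepsilon)^{1/\bar r}\le\frac1\varepsilon+(\bar r-1)d^{1/(\bar r-1)}\le\frac1\varepsilon+e^2\log d\lesssim\kappa .
$$
Each term of $\Phi_r(K\nu)$ is therefore $\lesssim\kappa$. ∎

### 5.3 Distributed and streaming eigenvectors

**Corollary 5.4 (Logarithmically many passes are necessary).** *There is an absolute $K'$ such that the following holds for all large $n$. Alice and Bob hold orthogonal projections $P_A,P_B$ on $\mathbb R^n$. The top two eigenvalues of $P_A+P_B$ are promised to satisfy $\lambda_1\ge\frac43\lambda_2$. Suppose an $r$-message protocol lets Bob find the top eigenvector to squared sine error $10^{-4}$, with probability $3/4$. Then it uses at least*
$$
\max\{n^2/K'^{\,r},\ n\log n/K'\}\quad\text{bits.}
$$
*Likewise, a $p$-pass streaming algorithm needs $n^2e^{-O(p)}$ bits of memory to give this guarantee for $\sum_ia_ia_i^\top$, under the same gap promise, on streams of at most $n$ unit vectors $a_i\in\mathbb R^n$.*

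*Proof.* Take $\rho=1/2$ and $d=\lfloor n/K_1\rfloor$, with $K_1$ an absolute constant large enough that $\Delta\le1/100$ in (3). Let $P_A=\tilde X\tilde X^\top$ and $P_B=\tilde Y\tilde Y^\top$. The nonzero eigenvalues of their sum are $1\pm\sigma_i(\tilde C)$, so (3) implies the promise.

The top unit eigenvector is $e=(\tilde X\tilde u+\tilde Y\tilde v)/\sqrt{2+2\sigma_1}$. It satisfies $\tilde Y^\top e=\sqrt{(1+\sigma_1)/2}\;\tilde v$. A successful estimate $\hat e$ is within $\sqrt2/100$ of $\pm e$, so $\sin(\tilde Y^\top\hat e,\tilde v)\le0.02$. By (3), Bob then solves the CCA problem with $\varepsilon=1/100$, with probability at least $3/4-2e^{-d}$. Apply Theorem 3.1(a), using $\nu=O(1)$ and $\bar rd^{1/\bar r}\ge\log d$.

For streaming, present the columns of $\tilde X$ and then those of $\tilde Y$. An algorithm with $p$ passes and $s$ bits of memory yields a protocol with $2p-1$ messages of $s$ bits each. ∎

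## 6 Conclusion

Covariance readouts govern both sides of the communication problem for rank-one CCA. Stacking them gives a protocol in which each message multiplies the squared overlap by a factor set by its length and capped by the sample size. Query matrices show that arbitrary messages obey the same growth law.

**Scope and limitations.** The matching bounds are for a Gaussian rank-one model with equal dimensions, identity marginal covariances and known $\rho\le1/2$. The lower bounds extend to any model class containing it. The protocol uses public randomness, and the constants are not optimized.

Message lengths are prescribed in advance. By padding, adaptive lengths can save at most a factor $r$ in worst-case bits, and at most a factor $2$ when rounds are unrestricted. We do not determine the trade-off for several canonical directions, or for merely detecting that a correlation exists.

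## References

- D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- J. Bussgang. Crosscorrelation functions of amplitude-distorted Gaussian signals. MIT RLE Technical Report 216, 1952.
- E. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *GAFA*, 2009.
- U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019. arXiv:1901.09100.
- U. Hadar and O. Shayevitz. Distributed estimation of Gaussian correlations. *IEEE Trans. Inf. Theory*, 2019.
- M. Hardt and E. Price. The noisy power method: a meta algorithm with applications. *NeurIPS*, 2014.
- D. Hsu, S. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 2012.
- J. Liu. A few interactions improve distributed nonparametric estimation, optimally. *IEEE Trans. Inf. Theory*, 2023.
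- E. Price and Z. Xun. Spectral guarantees for adversarial streaming PCA. *FOCS*, 2024.
- M. R. Rahmani, M. H. Yassaee and M. R. Aref. Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953, 2025.
- N. Rajaraman, Y. Han, J. Jiao and K. Ramchandran. Statistical complexity and optimal algorithms for nonlinear ridge bandits. *Ann. Statist.*, 2024.
- N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.
- K. R. Sahasranand and H. Tyagi. Communication complexity of distributed high dimensional correlation testing. *IEEE Trans. Inf. Theory*, 2021.
- M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- J. Y. Tan and G. Han. Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model. arXiv:2606.07124, 2026.
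- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- H. Xu and G. Fang. Self-attention as a covariance readout: a unified view of in-context learning and repetition. arXiv:2605.10466, 2026.
- Z. Zhang and T. Berger. Estimation via compressed information. *IEEE Trans. Inf. Theory*, 1988.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.3

Let $\mathsf g$ be the standard Gaussian measure on $\mathbb R^{n\times d}$. Let
$$
P_sF(z)=\int F\big(e^{-s}z+\sqrt{1-e^{-2s}}\,z'\big)\,\mathsf g(dz')
$$
be the Ornstein–Uhlenbeck semigroup. For bounded $F\ge0$, define the $d\times d$ matrix
$$
\mathcal J(F)=\int_0^\infty\!\!\int\frac{(\nabla P_sF)^\top(\nabla P_sF)}{P_sF}\,d\mathsf g\,ds,\qquad\mathcal J(0)=0 .
$$
Splitting entropy among directions through Fisher information follows the semigroup proofs of Brascamp–Lieb inequalities (Carlen and Cordero-Erausquin, 2009).

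**Step 1: Three properties of $\mathcal J$.**

(i) By de Bruijn's identity (Bakry et al., 2014, Chapter 5),
$$
\operatorname{tr}\mathcal J(F)=\int F\log F\,d\mathsf g-\Big(\int F\,d\mathsf g\Big)\log\int F\,d\mathsf g .
$$

(ii) The map $\mathcal J$ is homogeneous of degree one, and $\mathcal J(\sum_aF_a)\preceq\sum_a\mathcal J(F_a)$. To see this, test against a vector and use $|\sum_a y_a|^2/\sum_ap_a\le\sum_a|y_a|^2/p_a$ pointwise.

(iii) If $F$ is a probability density with mean $M$, then $\mathcal J(F)\succeq\frac12M^\top M$. Indeed, integration by parts gives $\int\nabla P_sF\,d\mathsf g=\int z\,P_sF\,d\mathsf g=e^{-s}M$. By Cauchy–Schwarz, the inner integral in $\mathcal J(F)$ is $\succeq e^{-2s}M^\top M$.

**Step 2: One message.** Suppose Alice sends message $j$. Let $\varphi_a(z)$ be the probability that she sends $a$ on input $X'+z/2$ and history $\Pi_{j-1}$. By (1), under every $\theta$, the message equals $a$ with probability $p_a=\int\varphi_aF_{j-1}\,d\mathsf g$ given $(X',Y',\Pi_{j-1})$. In that case $F_j=\varphi_aF_{j-1}/p_a$. Define
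$$
A_j:=\sum_a\mathcal J(\varphi_aF_{j-1})-\mathcal J(F_{j-1})=\mathbb E_\theta\big[\mathcal J(F_j)\mid X',Y',\Pi_{j-1}\big]-\mathcal J(F_{j-1}).
$$
The first expression is a $\theta$-free function of $(X',\Pi_{j-1})$. It is positive semidefinite by (ii). By (i),
$$
\operatorname{tr}A_j=-\sum_ap_a\log p_a+\int F_{j-1}\sum_a\varphi_a\log\varphi_a\,d\mathsf g\le k_j\log2 .
$$

**Step 3: Summation.** Bob's messages leave $F_j$ unchanged, and $\mathcal J(F_0)=0$. So $\mathbb E_\theta\mathcal J(F_j)$ is the sum of $\mathbb E_\theta A_i$ over Alice's messages $i\le j$. Property (iii) gives the claim. The argument for Bob is identical. ∎

### A.2 Proof of Lemma 3.4

We use two published inequalities.

**Interactive contraction** (Hadar et al., 2019, Theorems 4 and 5; see their display (10)). Let $\xi,\eta\in\mathbb R^n$ have i.i.d. bivariate Gaussian coordinate pairs with correlation $\varrho$. Let $\Pi$ be the transcript of a private-coin protocol on these inputs. Let $P^0$ denote the law when the inputs are made independent with the same marginals. Then, with mutual information computed under $P$,
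$$
\max\big\{D(P_{\xi\Pi}\|P^0_{\xi\Pi}),\ D(P_{\eta\Pi}\|P^0_{\eta\Pi})\big\}\le\varrho^2I(\Pi;\xi,\eta). \tag{6}
$$

**Gaussian logarithmic Sobolev inequality** (Bakry et al., 2014, Chapter 5). If $P$ is Gaussian with covariance $\preceq\lambda I$ and $Q$ has a smooth positive density relative to $P$, then
$$
D(Q\|P)\le\frac\lambda2\,\mathbb E_Q\Big|\nabla\log\frac{dQ}{dP}\Big|^2. \tag{7}
$$

**Step 1: Isolating one correlation.** Write $\Pi=\Pi_j$ and set
$$
W=Y'(I-bb^\top),\quad R=X'(I-uu^\top),\quad\eta=Y'b,\quad\xi=X'u-\tfrac43Wc^\circ .
$$
Computing covariances shows that $W$, $R$ and $(\xi,\eta)$ are independent. The coordinate pairs of $(\xi,\eta)$ are i.i.d., with
$$
\operatorname{Var}\xi_i=\tfrac34-\tfrac43|c^\circ|^2\in[\tfrac5{12},\tfrac34],\qquad\operatorname{Var}\eta_i=\tfrac34,\qquad\operatorname{Cov}(\xi_i,\eta_i)=\langle c,b\rangle .
$$
Thus $\varrho^2\le\frac{16}5\langle c,b\rangle^2$, and the covariance of $(\xi,\eta)$ is $\preceq\frac54I$. Replacing $c$ by $c^\circ$ makes $\xi$ and $\eta$ independent and changes nothing else.

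**Step 2: Contraction.** Given $W$, the protocol is a private-coin protocol on $(\xi,\eta)$. Alice's coins include $(R,N^A)$ and Bob's include $N^B$.

Bob's view is a function of $(W,\eta,\Pi)$. Alice's view is a function of $(W,R,\xi,\Pi)$. The likelihood ratio of this last tuple is
$$
\mathbb E_{u,c}\big[\bar f^B_\pi(Y')\mid\xi,W\big]\Big/\mathbb E_{u,c^\circ}\big[\bar f^B_\pi(Y')\mid W\big],\qquad\text{evaluated at }\pi=\Pi .
$$
It does not involve $R$, so dropping $R$ leaves the divergence unchanged. Apply (6) for each value of $W$. For either view, the divergence is at most
$$
\varrho^2I(\Pi;\xi,\eta\mid W)\le\varrho^2I(\Pi;\xi,\eta\mid W,R),
$$
where the inequality holds because $R$ is independent of $(W,\xi,\eta)$.

**Step 3: Passing to barycenters.** Given $(W,R,\Pi)$, the density of $(\xi,\eta)$ relative to its unconditional law is proportional to $\bar f^A_\Pi(X')\bar f^B_\Pi(Y')$. By (2), the gradient of its logarithm is $(2M_j^Au,\,2M_j^Bb)$. Inequality (7) gives
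$$
I(\Pi;\xi,\eta\mid W,R)\le\tfrac52\,\mathbb E_{u,c}\big(|M_j^Au|^2+|M_j^Bb|^2\big).
$$
Finally, $\frac{16}5\cdot\frac52=8$. ∎

### A.3 Proof of Proposition 4.1

Let $w_j$ be the top singular vector of $C$ on the side of the party holding $Z_j$, so that $w_r=v_1$. By Lemma 3.2,
$$
Z_j=C_jQ_{j-1}\Gamma_j+G_j/\sqrt{\ell_j}.
$$
Here $C_j\in\{C,C^\top\}$ and $\Gamma_j$ is diagonal. Given the past, the columns of $G_j$ are independent centered Gaussians with covariance $\preceq I$.

**Step 1: A good event.** We require
$$
\|Z_0\|\le3\sqrt d,\qquad|Z_0^\top w_0|\ge\sqrt m/30,
$$
and, for every $1\le j\le r$,
$$
\tfrac12I\preceq\Gamma_j\preceq I,\qquad\|G_j\|\le3\sqrt d,\qquad|G_j^\top w_j|\le10\cdot2^{j-1}\sqrt m .
$$
Adding independent noise turns $G_j$ into a standard Gaussian matrix, so Jensen's inequality gives $\mathbb E\|G_j\|\le2\sqrt d$. By Gaussian concentration, each operator-norm condition fails with probability at most $e^{-d/2}$.

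The condition on $Z_0^\top w_0$ fails with probability at most $\sqrt e/30$, by the Chernoff bound $\mathbb P(\chi^2_m\le tm)\le(et)^{m/2}$. By Markov's inequality, the conditions on $G_j^\top w_j$ fail with total probability at most $1/75$. Those on $\Gamma_j$ fail with total probability at most $2d^2e^{-d/50}$. For $d\ge d_0$ the sum is below $0.1$.

**Step 2: Induction.** Work on the good event. Put
$$
s_j=|Q_j^\top w_j|,\qquad\alpha_j=\min\{1,\ g_1\cdots g_j\sqrt{m/d}\}.
$$
We claim that $s_j\ge\alpha_j/90$. This holds at $j=0$. Assume it at $j-1$, and decompose
$$
Z_j=w_jz^\top+E,\qquad z=Z_j^\top w_j,\quad E=(I-w_jw_j^\top)Z_j .
$$
Since every gain is at least $2$, the two conditions on $G_j$ give $|G_j^\top w_j|\le10\sqrt d\,\alpha_{j-1}$. Hence
$$
|z|\ge\frac{\sigma\alpha_{j-1}}{180}-\frac{10\sigma\alpha_{j-1}}{Lg_j}\ge\frac{\sigma\alpha_{j-1}}{200},\qquad\|E\|\le\sigma_2+\frac{3\sigma}{Lg_j}\le\frac{4\sigma}{Lg_j}.
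$$
It follows that
$$
\frac{\|E\|}{|z|}\le\frac1{2g_j\alpha_{j-1}}. \tag{8}
$$
Therefore
$$
s_j\ge\frac{|z|}{|z|+\|E\|}\ge\min\{\tfrac12,\ g_j\alpha_{j-1}\}\ge\frac{\alpha_j}{90}.
$$

**Step 3: The output.** We have $\hat v=Z_ry/\|Z_r\|$ for some unit vector $y$. With $z$ and $E$ taken at $j=r$,
$$
\sin(\hat v,v_1)=\frac{|Ey|}{\|Z_r\|}\le\frac{\|E\|}{|z|}.
$$
Now (8) gives the stated bound. ∎

### A.4 Proof of Proposition 5.3

We use Assouad's method on the signs of the first $d'$ coordinates of $v$.

**Step 1: Estimating the signs.** Let $v^H$ be $v$ with those coordinates set to zero, so that $|v^H|^2\ge1/2$. For the analysis, orient $\hat v$ so that $\langle\hat v,v^H\rangle\ge0$.

On success, one of $\pm\hat v$ lies within $\sqrt{2\varepsilon}<|v^H|$ of $v$. That vector has positive inner product with $v^H$, so it is the oriented one. Each wrong sign among the first $d'$ coordinates contributes at least $\delta/d$ to $|\hat v-v|^2$. The number of wrong signs is therefore at most
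$$
2\varepsilon d/\delta=d/50\le3d'/50 .
$$
Including the failure event, the average error probability per sign is at most $\frac13+\frac3{50}<\frac25$.

**Step 2: Comparing two signs.** Fix $i\le d'$, the vector $u$, and all coordinates of $v$ other than $v_i$. Let $P_\pm$ be the laws of Bob's final view under the two signs of $v_i$. The orientation rule does not use $v_i$, so $\operatorname{sign}\hat v_i$ is a test between $P_+$ and $P_-$. Its error is at least $(1-\mathrm{TV}(P_+,P_-))/2$. By Step 1, the average of $\mathrm{TV}(P_+,P_-)$ over $i$ and the prior is at least $1/5$.

Both signs give the same $c^\circ$ in Lemma 3.4 with $b=e_i$. Call the corresponding law $P_\circ$. The triangle and Pinsker inequalities give
$$
\mathrm{TV}(P_+,P_-)^2\le D(P_+\|P_\circ)+D(P_-\|P_\circ).
$$

**Step 3: Averaging.** Apply Jensen's inequality and Lemma 3.4, with $\langle c,e_i\rangle^2=\rho^2\delta/d$ and $d'\ge d/3$:
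$$
\frac1{25}\le\frac{16\rho^2\delta}d\cdot\frac1{d'}\sum_{i\le d'}\mathbb E\big(|M_r^Au|^2+|M_r^Be_i|^2\big)\le\frac{16\,\delta}d\,U .
$$
Thus $U\ge d/(400\delta)=c_0d/\varepsilon$. ∎
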